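\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Y}{\underline{\mathsf{Y}}}
\newcommand{\y}{\underline{y}}
\newcommand{\x}{\underline{x}}
\newcommand{\one}{\underline{1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eml}{\epsilon_{\mathrm{ML}}}
\newcommand{\ecdf}{\epsilon_{\mathrm{CDF}}}

\begin{document}

\title{CDF-ORBGRAND Is Asymptotically Maximum-likelihood for Every Binary Linear Code on the AWGN Channel, Down to Error Probability $\exp(-N^{1/3-o(1)})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CDF-ORBGRAND is a guessing-based decoder that sees only the hard decisions and the ranks of the channel reliabilities. It is known to achieve capacity with random codes. This paper compares it, without a query limit, with maximum-likelihood (ML) decoding of the same fixed code. On the additive white Gaussian noise channel with antipodal signaling at a fixed signal-to-noise ratio, it is proved that for every binary linear code of length $N$ with ML block error probability $e^{-L}$, the logarithm of the ratio of the two error probabilities is at most $(1+L)^{3/2}N^{-1/2+o(1)}$, uniformly over codes. When $\ln 2\le L\le N^{1-o(1)}$, the gap to ML decoding is at most $LN^{-1+o(1)}$ dB. The ratio therefore tends to one for $L\le N^{1/3-o(1)}$. The exponent $1/3$ is exact: for each $\alpha\in(1/3,1)$ there are linear codes with $L=\Theta(N^\alpha)$ for which the ratio diverges and both bounds are attained up to a factor $N^{o(1)}$. Finally, on output-symmetric channels satisfying a regularity condition, every code sequence with vanishing ML error probability, linear or not, is shown to have vanishing error probability under CDF-ORBGRAND.
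\end{abstract}

\section{Introduction}\label{sec:intro}

Guessing random additive noise decoding (GRAND) \cite{duffy2019} tests error patterns (EPs) one after another until it finds a codeword. The code enters only through a membership test, so one decoder serves all codes. Soft GRAND (SGRAND) \cite{solomon2020} orders the EPs by the exact channel reliabilities and performs maximum-likelihood (ML) decoding, but its query list changes with each received block. Ordered reliability bits GRAND (ORBGRAND) \cite{duffy2022} keeps only the ranks of the reliabilities, and its list can be fixed in advance. The basic question about this simplification is how much it loses against ML decoding on the code actually in use.

The information-theoretic results so far concern random codes. Liu \emph{et al.} \cite{liu2023} showed that ORBGRAND nearly achieves the capacity of the binary-input additive white Gaussian noise (AWGN) channel. Yuan \emph{et al.} \cite{yuan2022} studied its rate through the concentration of order statistics. Li and Zhang \cite{li2025} proved that the symmetric capacity is achieved exactly by CDF-ORBGRAND, which passes the ranks through the inverse cumulative distribution function (CDF) of the reliability, and they left its finite-length gap to ML decoding for future work. They later obtained third-order random coding expansions for ORBGRAND, without and with abandonment \cite{li2026a,li2026b}. For a fixed linear code, Wan and Zhang \cite{wan2026} expressed the error probability of rank-based GRAND through weight relations among tuples of codewords, and their simulations of a BCH code come within $0.1$ dB of an ML benchmark. To our knowledge, no bound on the gap that is uniform over codes and vanishes with the length has been established.

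In this paper we prove such a bound for the AWGN channel at any fixed signal-to-noise ratio (SNR), with no limit on the number of queries. If a binary linear code of length $N$ has ML error probability $e^{-L}$, then CDF-ORBGRAND increases this probability by a factor of at most
\[
\exp\bigl((1+L)^{3/2}N^{-1/2+o(1)}\bigr).
\]
Nothing is assumed about the rate, the minimum distance or the weight distribution. The factor tends to one for $L\le N^{1/3-o(1)}$, so in this range any estimate of the ML error probability of a linear code is also an estimate for CDF-ORBGRAND. We also prove a matching converse for $L=\Theta(N^\alpha)$, $1/3<\alpha<1$. For nonlinear codes and other regular symmetric channels we prove a weaker statement, that vanishing error probability is preserved. This is enough to show that Reed--Muller codes achieve the capacity of these channels under CDF-ORBGRAND.

Near capacity the union bound is too loose to compare the two decoders, and for a fixed code there is no ensemble to average over. We work instead with the law of the channel output given the transmitted codeword and a second codeword drawn from the posterior, a device familiar from statistical physics \cite{nishimori2001}. For a linear code this law is strongly log-concave, and it is invariant under a sign change on the positions where the two codewords differ. The errors caused by ranking are odd under that sign change, so they largely cancel. The interplay of symmetry and log-concave perturbations is studied in general in \cite{barthe2019}. We also draw on the use of Gaussian isoperimetry for decoding regions \cite{tillich2004}, and on the exchange of decoding margin for SNR, which appears for linear programming decoding in \cite{bazzi2015}. The converse uses Gallager's tilted distribution \cite{gallager1968}, and the result for general channels is a contiguity argument in the spirit of the theory of rank tests \cite{hajek1967}.

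Section \ref{sec:prelim} describes the model and the two decoders. Section \ref{sec:main} states the bound and its converse for the AWGN channel and proves the bound. Section \ref{sec:general} treats general codes and channels, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We follow \cite{li2025} in writing random variables in sans-serif font and underlining vectors. The standard Gaussian density and CDF are $\phi$ and $\Phi$. For a vector $\underline{v}$ and an index set $S$, let $v(S)=\sum_{i\in S}v_i$. The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, and the meaning of ``$N$ large'', depend only on the channel, and also on $\alpha$ in Theorem \ref{thm:converse}. They never depend on the code.

\subsection{System Model}

A code is a set $\mathcal{C}\subseteq\{+1,-1\}^N$ with at least two elements. It is linear if it is closed under componentwise multiplication. A uniformly chosen codeword $\underline{\mathsf{X}}$ is sent over a memoryless channel with output densities $q^+$ and $q^-$. The log-likelihood ratio (LLR) of the $i$-th output is $\mathsf{T}_i=\ln(q^+(\mathsf{Y}_i)/q^-(\mathsf{Y}_i))$, and its reliability is $|\mathsf{T}_i|$. The CDF $\Psi$ of the reliability under a uniform input is assumed continuous. The rank of $|\mathsf{T}_i|$ in increasing order is $\mathsf{R}_i\in\{1,\dots,N\}$.

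The AWGN channel with SNR $P>0$ is
\[
\mathsf{Y}=a\mathsf{X}+\mathsf{Z},\qquad a=\sqrt{P},\qquad \mathsf{Z}\sim\mathcal{N}(0,1),
\]
so that $\mathsf{T}=2a\mathsf{Y}$. Here $|\mathsf{Y}|$ has density $f(t)=\phi(t-a)+\phi(t+a)$ on $t\ge0$. Let $F$ be its CDF, $\bar F=1-F$, and $G=\bar F^{-1}$. The elementary bounds
\begin{equation}\label{eq:hazard}
c(1+t)\le f(t)/\bar F(t)\le C(1+t),\qquad |f'(t)|\le(a+t)f(t)
\end{equation}
give, for $0<u\le1$ and $t\ge0$,
\begin{equation}\label{eq:G}
|G'(u)|\le C/u,\qquad |G''(u)|\le C/u^2,\qquad \phi(t)\le C\bar F(t).
\end{equation}

\subsection{SGRAND and CDF-ORBGRAND}

Given weights $\gamma_i\ge0$, GRAND queries EPs in order of nondecreasing total weight. We impose no query limit, so its output minimizes
\begin{equation}\label{eq:rule}
\sum_{i=1}^N\gamma_i\,\ind(\sgn(\mathsf{T}_i)\,x_i<0)
\end{equation}
over $\x\in\mathcal{C}$; see \cite{liu2023}. We compare two choices:
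\begin{itemize}
\item SGRAND takes $\gamma_i=|\mathsf{T}_i|$ and is the ML decoder.
\item CDF-ORBGRAND takes $\gamma_i=\Psi^{-1}(\mathsf{R}_i/(N+1))$. Its query list is fixed once positions are indexed by rank, with EPs of equal weight listed in any fixed order.
\end{itemize}
Their average block error probabilities on the code $\mathcal{C}$ are denoted by $\eml$ and $\ecdf$, or by $\eml(P)$ and $\ecdf(P)$ on the AWGN channel.

\section{Asymptotic ML Property of CDF-ORBGRAND}\label{sec:main}

The size of the gap can be anticipated as follows. On an event of probability $e^{-L}$, the sorted reliabilities may deviate from their quantiles by about $\delta=\sqrt{L/N}$. If these deviations added up coherently along a competing codeword, they would act like an SNR loss of order $\delta$. For a code operating near capacity, this could change $L$ by a constant factor. We show that they add up like independent noise, so that the SNR loss is only of order $\delta^2$.

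\subsection{Main Result}

Let $\omega_N=\exp((\ln N)^{5/6})$, which is $N^{o(1)}$.

\begin{theorem}\label{thm:main}
For every $P>0$ there is an $N_0$ such that the following holds on the AWGN channel for every binary linear code of length $N\ge N_0$. With $L=\ln(1/\eml(P))$,
\begin{equation}\label{eq:ratio}
0\le\ln\frac{\ecdf(P)}{\eml(P)}\le\omega_N\frac{(1+L)^{3/2}}{\sqrt N}.
\end{equation}
If moreover $\eml(P)\le1/2$ and $\lambda:=\omega_NL/N<1$, then
\begin{equation}\label{eq:snr}
\ecdf(P)\le\eml\bigl((1-\lambda)P\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{subsec:proof}.
\end{IEEEproof}

By (\ref{eq:ratio}), $\ecdf/\eml\to1$ along every sequence of linear codes with $L\le N^{1/3}/\omega_N$. In the much wider range $1\le L\le N/\omega_N^3$, we still have $\ln\ecdf/\ln\eml\to1$. By (\ref{eq:snr}), at a fixed target error probability of at most $1/2$, the loss of coding gain is at most $N^{-1+o(1)}$ dB. The next theorem shows that the exponents in both bounds are correct.

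\begin{theorem}\label{thm:converse}
Fix $P>0$ and $\alpha\in(1/3,1)$. For every large $N$ there is a binary linear code of length $N$ such that, on the AWGN channel, $L=\ln(1/\eml(P))=\Theta(N^\alpha)$ and
\begin{equation}\label{eq:converse}
\ln\frac{\ecdf(P)}{\eml(P)}\ge c\,\frac{L^{3/2}}{\sqrt N}.
\end{equation}
For these codes, $\ecdf(P)\le\eml((1-\lambda)P)$ is possible only if $\lambda\ge cL/N$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:converse}.
\end{IEEEproof}

\subsection{Proof of Main Result}\label{subsec:proof}

The logarithm in (\ref{eq:ratio}) lies in $[0,L]$, so (\ref{eq:ratio}) is trivial when $L\ge N/\omega_N$. Assume from now on that $L<N/\omega_N$ and that $N$ is large. Put
\[
\ell=\ln N,\qquad \delta^2=\frac{L+\ell}{N},\qquad M=\exp(\ell^{4/5}),\qquad \lambda_0=M^6\delta^2,
\]
and let $u_*$ be the integer power of two in $[M^4\delta^2,2M^4\delta^2)$. Then $1/N\le u_*\le1/2$. The letter $A$ denotes a factor of the form $\exp(C\ell^{3/4})$, which may change from line to line. Thus $A$ absorbs powers of $\ell$, we have $A=o(M)$, and every fixed power of $M$ is $o(\omega_N)$.

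Let $\tau_r=F^{-1}(r/(N+1))$. For an output $\y$ with ranks $r_i$, define
\[
h_i=\sgn(y_i)\,\tau_{r_i}-y_i,\qquad u_i=\bar F(|y_i|),\qquad u_S=\min_{i\in S}u_i.
\]
By (\ref{eq:rule}), ML decoding maximizes $\langle\x,\y\rangle$ and CDF-ORBGRAND maximizes $\langle\x,\y+\underline{h}\rangle$.

Let $\Sup$ be the family of nonempty supports $\{i:x_i=-1\}$ of codewords. By linearity, $\Sup\cup\{\emptyset\}$ is closed under symmetric difference. The ML decision region of the all-ones codeword $\one$ is the convex cone
\[
\K=\{\y:\ y(S)\ge0\text{ for all }S\in\Sup\}.
\]
Unless stated otherwise, probabilities refer to $\Y=a\one+\underline{\mathsf{Z}}$, and functions of $\y$ such as $h_i$ and $u_i$ are evaluated at $\Y$. For real $b$, define
\[
p(b)=\Pr[b\one+\underline{\mathsf{Z}}\notin\K],\qquad p=p(a)=e^{-L},\qquad I=-p'(a).
\]
The function $p(\cdot)$ is smooth, and $p(b)=\eml(b^2)$ for $b>0$.

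We need three lemmas, which are proved in Appendices \ref{app:geometry} and \ref{app:rank}. The first collects standard Gaussian facts.

\begin{lemma}\label{lem:curve}
The function $z(b)=\Phi^{-1}(1-p(b))$ is concave, and $1\le z'(b)\le\sqrt N$.
\end{lemma}

The second bounds the number of positions involved in narrow ML decisions by the slope $I$ of the ML error curve. Let $\sigma_i=\min\{y(S):i\in S\in\Sup\}$, with $\min\emptyset=\infty$.

\begin{lemma}\label{lem:slack}
For all $m>0$ and $0<u\le1$,
\[
\sum_{i=1}^N\Pr[\Y\in\K,\ \sigma_i\le m,\ u_i\le u]\le C\,u\,m\,e^{am}I.
\]
\end{lemma}

The third expresses the cancellation of the errors $h_i$. Let $\Xi(\y)=1+\sum_{S\in\Sup}e^{-2ay(S)}$, so that $1/\Xi$ is the posterior probability of $\one$. For $S\in\Sup$, define the finite measure
\begin{equation}\label{eq:nu}
\nu_S(\dd\y)=\frac{e^{-2ay(S)}}{\Xi(\y)}\Pr[\Y\in\dd\y],
\end{equation}
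and let $\mu_S$ be $\nu_S$ normalized to total mass one. It is the law of $\Y$ given that a sample from the posterior has support $S$.

\begin{lemma}\label{lem:rank}
There is a set $\mathcal{E}\subseteq\mathbb{R}^N$ with $\Pr[\Y\notin\mathcal{E}]\le p/N$ such that, for every $S\in\Sup$ and $s\ge\ell$, the points of $\mathcal{E}$ that violate
\begin{equation}\label{eq:rank}
|h(S)|\le A\left(\delta\sqrt{|S|s}+\frac{\delta s}{\sqrt{\max\{u_S,u_*\}}}+u_*|S|\right)+2s\ell^{-1/4}\ind(u_S\le u_*)
\end{equation}
have $\mu_S$-measure at most $e^{-s}$.
\end{lemma}

We now prove Theorem \ref{thm:main} in four steps.

\emph{Step 1: The excess error probability.} In this step the transmitted codeword is uniform. Let $\pi$ be the posterior, and let $\hat{\x}$ and $\tilde{\x}$ be the decisions of ML decoding and CDF-ORBGRAND. Then
\[
\ecdf-\eml=\E[\pi(\hat{\x})-\pi(\tilde{\x})]=\E\left[\ind(\underline{\mathsf{X}}=\hat{\x})\left(1-\frac{\pi(\tilde{\x})}{\pi(\hat{\x})}\right)\right].
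\]
Multiply the output and all codewords componentwise by $\underline{\mathsf{X}}$. This preserves the code and the ranks, and makes $\one$ the transmitted codeword. If $\hat{\x}=\one$ and $\tilde{\x}$ has support $S\ne\emptyset$, then $\mathsf{Y}(S)+h(S)\le0$, and the ratio of the posteriors is $e^{-2a\mathsf{Y}(S)}$. Call $S\in\Sup$ \emph{critical} if $\mathsf{Y}(S)\le|h(S)|$. We obtain
\begin{equation}\label{eq:excess}
\ecdf-p\le\E\Bigl[\ind(\Y\in\K)\max_{S\text{ critical}}\min\{1,2a\mathsf{Y}(S)\}\Bigr],
\end{equation}
where an empty maximum is zero. The same symmetry, together with $\E[1-\pi(\hat{\x})]=p$, gives
\begin{align}
\sum_{S\in\Sup}\nu_S(\mathbb{R}^N)&=1-\E\sum_{\x}\pi(\x)^2\le\E[1-\pi(\hat{\x})^2]\le2p,\label{eq:mass}\\
\Pr[\Y\in\K,\ \Xi>N]&=\E[\pi(\hat{\x})\ind(\pi(\hat{\x})<1/N)]\le\frac1N\Pr[\pi(\hat{\x})<1/2]\le\frac{2p}{N}.\label{eq:Xi}
\end{align}

\emph{Step 2: Exceptional outputs.} For integers $k\ge0$, let $s_k=(2a+1)(k+1)+2\ell$. Call $\y\in\K$ \emph{regular} if $\y\in\mathcal{E}$, $\Xi(\y)\le N$, and (\ref{eq:rank}) holds for every $S\in\Sup$ with $s=s_{\lfloor y(S)\rfloor}$.

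On the set where $\Xi\le N$ and $\lfloor y(S)\rfloor=k$, the law of $\Y$ is at most $Ne^{2a(k+1)}\nu_S$, by (\ref{eq:nu}). Lemma \ref{lem:rank}, (\ref{eq:mass}) and (\ref{eq:Xi}) therefore give
\begin{equation}\label{eq:irregular}
\Pr[\Y\in\K\text{ and }\Y\text{ is not regular}]\le\frac{3p}{N}+2p\sum_{k\ge0}Ne^{2a(k+1)-s_k}\le\frac{5p}{N}.
\end{equation}

\emph{Step 3: Regular outputs.} Let $\Y$ be regular, let $S$ be critical, and write $m=\mathsf{Y}(S)\ge0$. Since $s_{\lfloor m\rfloor}\le C(m+\ell)$, (\ref{eq:rank}) implies
\[
m\le M\delta\sqrt{|S|(m+1)}+\frac{M\delta(m+1)}{\sqrt{\max\{u_S,u_*\}}}+M^5\delta^2|S|+C(m+\ell)\ell^{-1/4}\ind(u_S\le u_*).
\]
We have $M\delta\sqrt{|S|m}\le m/4+M^2\delta^2|S|$ and $M\delta/\sqrt{u_*}\le1/M$. Moving the terms in $m$ to the left yields
\[
\frac m2\le2M^5\delta^2|S|+M\delta\sqrt{|S|}+\frac{M\delta}{\sqrt{\max\{u_S,u_*\}}}+C\ell^{3/4}\ind(u_S\le u_*).
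\]
One of the four terms is at least $m/8$. Hence at least one of the following holds:
\begin{enumerate}
\item[(a)] $m\le\lambda_0|S|$;
\item[(b)] $m\le1$ and $m^2\le64M^2\delta^2|S|$;
\item[(c)] some $i\in S$ has $u_i>u_*$ and $m\le8M\delta/\sqrt{u_i}$;
\item[(d)] some $i\in S$ has $u_i\le u_*$, and $m\le C\ell^{3/4}$.
\end{enumerate}
Here the second term leads to (a) when $m>1$, because then $m\le m^2$, and the third term leads to (d) when $u_S\le u_*$. We bound the contribution of each case to (\ref{eq:excess}), using that $\sigma_i\le m$ for all $i\in S$.

In case (a), $\Y\in\K$ and, almost surely, $\Y-\lambda_0\one\notin\K$. Since $\K+\lambda_0\one\subseteq\K$, this event has probability $p(a-\lambda_0)-p$.

In case (b), suppose first that $m\in(t/2,t]$, where $t\in[1/N,1]$ is a power of two. Then at least $t^2/(256M^2\delta^2)$ positions have $\sigma_i\le t$. By Lemma \ref{lem:slack} with $u=1$ and Markov's inequality, this has probability at most $CM^2\delta^2I/t$. The integrand in (\ref{eq:excess}) is at most $2at$, and there are $O(\ell)$ values of $t$. The remaining range $m\le1/N$ contributes at most $CI/N^2$, again by Lemma \ref{lem:slack}. In total, case (b) contributes at most $C\ell M^2\delta^2I$.

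In case (c), let $u_i\in(w/2,w]$, where $w\in[2u_*,1]$ is a power of two. Then $m\le m_w:=12M\delta/\sqrt w\le1$. By Lemma \ref{lem:slack}, each $w$ contributes at most $2am_w\cdot Cwm_wI\le CM^2\delta^2I$. The total is again at most $C\ell M^2\delta^2I$.

In case (d), Lemma \ref{lem:slack} bounds the probability by $Au_*I\le M^5\delta^2I$.

Adding these contributions and (\ref{eq:irregular}), we arrive at
\begin{equation}\label{eq:key}
\ecdf\le p(a-\lambda_0)+\tfrac12\lambda_0I+\frac{5p}{N}.
\end{equation}

\emph{Step 4: Conversion to an SNR shift.} By Lemma \ref{lem:curve}, $-p'(b)=\phi(z(b))z'(b)\le\sqrt N$. If $p>1/2$, then (\ref{eq:key}) gives $\ecdf-p\le2\lambda_0\sqrt N+5/N$, which proves (\ref{eq:ratio}).

Now let $p\le1/2$, so that $z:=z(a)\ge0$, $L\ge\ln2$, and $z^2/2\le L\le C(1+z^2)$. Lemma \ref{lem:curve} gives $I\ge\phi(z)\ge p/2$, so (\ref{eq:key}) becomes $\ecdf\le p(a-\lambda_0)+\lambda_0I$. Also,
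\begin{equation}\label{eq:lambda0}
3\lambda_0\le M^7L/N,\qquad\text{and hence}\qquad3\lambda_0\sqrt N\le M^7\sqrt{L/\omega_N}\le(1+z)/2.
\end{equation}
For $b\in[a-3\lambda_0,a]$ it follows that $-1/2\le z(b)\le z$, so $\phi(z(b))\ge\phi(z)/2$. By concavity, $z'(b)\ge z'(a)$. Thus $-p'(b)\ge I/2$ on this interval, and
\begin{equation}\label{eq:shift}
\ecdf\le p(a-\lambda_0)+\lambda_0I\le p(a-3\lambda_0).
\end{equation}
Since $a\sqrt{1-\lambda}\le a-a\lambda/2\le a-3\lambda_0$, this proves (\ref{eq:snr}).

Finally, $\phi(t)/\Phi(-t)$ is increasing in $t$ and is at most $1+z$ at $t=z$. Lemma \ref{lem:curve} therefore gives
\begin{equation}\label{eq:logslope}
\ln\frac{p(a-t)}{p(a)}\le t\sqrt N\,(1+z)\le Ct\sqrt{NL},\qquad t\ge0,
\end{equation}
for every linear code with $p\le1/2$. Taking $t=3\lambda_0$ and using (\ref{eq:lambda0}) and (\ref{eq:shift}) proves (\ref{eq:ratio}), and with it Theorem \ref{thm:main}.

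\section{CDF-ORBGRAND for General Codes and Channels}\label{sec:general}

The preceding proof uses both linearity and Gaussian noise. A qualitative comparison with ML decoding holds without either.

\subsection{Channel Model}

We call a channel output-symmetric if the conditional law of $\mathsf{X}\mathsf{T}$ given $\mathsf{X}$ does not depend on $\mathsf{X}$. We impose one regularity condition.

\begin{assumption}\label{ass:lip}
The CDF $\Psi$ is continuous, and $x\mapsto\Psi^{-1}(1-e^{-x})$ is Lipschitz on $(0,\infty)$.
\end{assumption}

The assumption holds when $|\mathsf{T}|$ has a density on an interval and its hazard rate $\Psi'/(1-\Psi)$ is bounded away from zero there. By (\ref{eq:hazard}), this covers the AWGN channel. It also covers Rayleigh fading with perfect receiver-side channel state information, where the law of $|\mathsf{T}|$ is a mixture of two exponential laws.

\subsection{Error Analysis}

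\begin{theorem}\label{thm:general}
On an output-symmetric channel satisfying Assumption \ref{ass:lip}, for every $\epsilon>0$ there is an $\epsilon'>0$ such that every code, linear or not and of any length, with $\eml\le\epsilon'$ has $\ecdf\le\epsilon$. Hence, along any sequence of codes, $\ecdf\to0$ if and only if $\eml\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}.
\end{IEEEproof}

On these channels, every capacity-achieving code family thus remains capacity-achieving under CDF-ORBGRAND. For example, Reed--Muller codes with rates converging to a value below capacity have $\eml\to0$ on every binary-input output-symmetric memoryless channel \cite{abbe2023}. Under Assumption \ref{ass:lip} they also have $\ecdf\to0$.

An asymmetric channel becomes output-symmetric, with the same $\Psi$, when its inputs are multiplied by independent uniform signs known to the receiver. With such a scrambler, Theorem \ref{thm:general} applies to every binary-input memoryless channel satisfying Assumption \ref{ass:lip}.

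\section{Conclusion}\label{sec:conclusion}

On the AWGN channel at fixed SNR, hard decisions and reliability ranks suffice to attain the ML error probability of every binary linear code up to a factor $1+o(1)$, provided that this probability is at least $\exp(-N^{1/3}/\omega_N)$. The CDF-ORBGRAND query list does this for all such codes at once, and for this list the exponent $1/3$ cannot be increased.

The results are asymptotic and assume no query limit. We have not optimized $\omega_N$ or $N_0$, and the proof gives no useful numerical bound at short lengths. It remains open whether $\omega_N$ can be replaced by a constant, and whether Theorem \ref{thm:main} extends to nonlinear codes or to other channels. Theorem \ref{thm:converse} concerns CDF-ORBGRAND only, and does not exclude a different rank-based list with a wider range.

\appendices

\section{Proofs of Lemmas \ref{lem:curve} and \ref{lem:slack}}\label{app:geometry}

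\subsection{Proof of Lemma \ref{lem:curve}}

The number $1-p(b)$ is the standard Gaussian measure of the convex set $\K-b\one$. Ehrhard's inequality \cite{ehrhard1983} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $z$ is concave.

The cone $\K$ contains the nonnegative orthant, so $\K-(b+t)\one$ contains the Euclidean $t$-neighborhood of $\K-b\one$ for $t>0$. The Gaussian isoperimetric inequality gives $z(b+t)\ge z(b)+t$. By the Neyman--Pearson lemma, translating a set by a vector of length $t\sqrt N$ changes $\Phi^{-1}$ of its Gaussian measure by at most $t\sqrt N$. This gives $z'\le\sqrt N$.

\subsection{Proof of Lemma \ref{lem:slack}}

For $S\in\Sup$, the face $\K_S=\{\y\in\K:y(S)=0\}$ is convex. It is also invariant under changing the signs of the coordinates in $S$. Indeed, if $\y^*$ is the image of $\y\in\K_S$, then for every $S'\in\Sup$,
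\[
y^*(S')=y(S'\setminus S)-y(S'\cap S)=y(S'\setminus S)+y(S\setminus S')=y(S'\triangle S)\ge0.
\]

Positions that lie in no support contribute neither to the sum in the lemma nor to $I$. Fix any other position $i$, and let $\y'$ denote $\y$ without its $i$-th coordinate. Let $\mathcal{D}$ be the set of $\y'$ that satisfy $y(S)\ge0$ for all supports $S\not\ni i$. For supports $S\ni i$, put $\theta_S(\y')=-y(S\setminus\{i\})$, and let $\theta=\max_{S\ni i}\theta_S$. Then $\y\in\K$ if and only if $\y'\in\mathcal{D}$ and $y_i\ge\theta(\y')$. Moreover, $\sigma_i=y_i-\theta(\y')$. Define a measure on $\mathbb{R}$ by
\[
\Lambda(\dd t)=e^{at}\Pr[\Y'\in\mathcal{D},\ \theta(\Y')\in\dd t].
\]

If $\{i\}\in\Sup$, then $\theta=0$ on $\mathcal{D}$, and $\Lambda$ is concentrated at zero. Otherwise the $\theta_S$ are distinct nonzero linear functionals, so the maximizing $S$ is almost surely unique. The part of $\mathcal{D}$ where $S$ is a maximizer is the projection of $\K_S$. On this convex set, the function
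\[
e^{a\theta_S(\y')}\prod_{j\ne i}\phi(y_j-a)=\text{const}\cdot\prod_{j\in S\setminus\{i\}}\phi(y_j)\prod_{j\notin S}\phi(y_j-a)
\]
is log-concave and invariant under the sign change, while $\theta_S$ is odd. Marginals of log-concave functions are log-concave \cite{prekopa1973}, so $\Lambda$ has a density that is a sum of even log-concave functions. This density is nonincreasing in $|t|$. In both cases, $\Lambda$ has density at most $\Lambda([-1,1])/2$ outside $[-1,1]$.

Let $I_i$ be the derivative of $\Pr[\Y\in\K]$ with respect to the mean of $\mathsf{Y}_i$. Then $I=\sum_iI_i$, and
\[
I_i=\int\phi(t-a)e^{-at}\Lambda(\dd t)=e^{-a^2/2}\int\phi(t)\Lambda(\dd t)\ge c\,\Lambda([-1,1]).
\]
Put $v=G(u)$. Using $\phi(y-a)\le\phi(y)e^{ay}$, we find that the $i$-th probability in the lemma is at most
\[
e^{am}\int\Lambda(\dd t)\int_t^{t+m}\phi(y)\ind(|y|\ge v)\,\dd y.
\]
In the double integral, the range $|t|\le1$ gives at most $CI_i\,m\,\phi(v)$. By Fubini's theorem, the range $|t|>1$ gives at most $CI_i\,m\,\Phi(-v)\le CI_i\,m\,\phi(v)$. By (\ref{eq:G}), $\phi(v)\le Cu$. Summing over $i$ proves the lemma.

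\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}

This proof uses Lemmas \ref{lem:site} and \ref{lem:odd} of Appendix \ref{app:support}. Define
\[
\beta(u)=\frac{|\{i:u_i\le u\}|}{N+1}-u,\qquad0\le u\le1.
\]
Let $\mathcal{E}$ be the set of outputs with distinct nonzero magnitudes for which
\begin{equation}\label{eq:modulus}
|\beta(u)-\beta(u')|\le C\bigl(\delta\sqrt{|u-u'|}+\delta^2\bigr)\quad\text{for all }u,u'\in[0,1].
\end{equation}
Under $\Pr$, the $u_i$ are independent and uniform. For a suitable $C$, Bernstein's inequality shows that (\ref{eq:modulus}) fails for a given pair of multiples of $1/N$ with probability at most $2e^{-4(L+\ell)}$. By monotonicity of the counts, the inequality extends from these pairs to all pairs with a larger $C$. A union bound gives $\Pr[\Y\notin\mathcal{E}]\le e^{-L-\ell}=p/N$.

Exactly $N+1-r_i$ positions $j$ have $u_j\le u_i$. Therefore
\[
h_i=\sgn(y_i)\Delta(u_i),\qquad\text{where }\Delta(u)=G(u+\beta(u))-G(u).
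\]
Fix $S$ and $s\ge\ell$. We split $S$ according to the size of $u_i$.

\emph{Positions with $u_i>u_*$.} Fix a power of two $w\in[2u_*,1]$, and put $\eta=\delta/\sqrt w\le M^{-2}$. On $\mathcal{E}$, for $u\in(w/2,w]$ we have $|\beta(u)|\le C\eta w\le w/4$. Write $\Delta(u)=\beta(u)\int_0^1G'(u+t\beta(u))\,\dd t$. Then (\ref{eq:G}) and (\ref{eq:modulus}) give, for $u,u'\in(w/2,w]$,
\begin{equation}\label{eq:holder}
|\Delta(u)|\le C\eta,\qquad|\Delta(u)-\Delta(u')|\le C\bigl(\eta\sqrt{|u-u'|/w}+\eta^2\bigr).
\end{equation}

Let $S_w=\{i\in S:w/2<u_i\le w\}$ and $d=|S_w|$. For $0\le k\le k_*=\lceil\log_2N\rceil$, divide $(w/2,w]$ into $2^k$ equal half-open cells, and let
\[
V_k=\sum_{\text{cells }B}\Bigl|\sum_{i\in S:\,u_i\in B}\sgn(y_i)\Bigr|\le d.
\]
Let $\Delta_k$ be the step function that agrees with $\Delta$ at the right endpoint of each cell, and let $\Delta_{-1}=0$. By (\ref{eq:holder}), $|\Delta_k-\Delta_{k-1}|\le C(\eta2^{-k/2}+\eta^2)$. Since $2^{-k_*/2}\le\eta$, we also have $|\Delta-\Delta_{k_*}|\le C\eta^2$. Telescoping gives, on $\mathcal{E}$,
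\begin{equation}\label{eq:chain}
|h(S_w)|\le C\eta\sum_{k=0}^{k_*}2^{-k/2}V_k+C\ell\eta^2d.
\end{equation}

The quantity $V_k$ is the maximum of $\sum_{i\in S}g(y_i)$ over $2^{2^k}$ fixed odd functions $g$, one for each assignment of signs to the cells. Lemma \ref{lem:odd} applies to each of them with parameter $2s+2^k$. Outside a set of $\mu_S$-measure $e^{-2s}$, we thus have
\begin{equation}\label{eq:Vk}
V_k\le A\Bigl(\sqrt{w|S|(2s+2^k)}+2s+2^k\Bigr).
\end{equation}
By (\ref{eq:product}), $\int e^d\,\dd\mu_S\le e^{Cw|S|}$. Hence $d\le Cw|S|+2s$ outside a set of measure $e^{-2s}$.

Use (\ref{eq:Vk}) when $2^k\le d$, and use $V_k\le d$ when $2^k>d$. In both cases,
\[
2^{-k/2}V_k\le A\bigl(\sqrt{w|S|s}+s+\sqrt d\bigr).
\]
Substituting this and the bound on $d$ in (\ref{eq:chain}) yields
\[
|h(S_w)|\le A\bigl(\delta\sqrt{|S|s}+\delta s/\sqrt w+\delta^2|S|\bigr).
\]
The set $S_w$ is empty unless $w\ge\max\{u_S,u_*\}$. Summing over the $O(\ell)$ values of $w$ gives a bound of the form of the first term in (\ref{eq:rank}).

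\emph{Positions with $u_i\le u_*$.} Here we use only $|h_i|\le|y_i|+\tau_N$, where $\tau_N\le C\sqrt\ell$. Let $W$ be the sum of $|y_i|+\tau_N$ over these positions of $S$. Splitting the next integral at $a+3\sqrt\ell$ shows that
\[
\int_{G(u_*)}^\infty e^{\ell^{1/4}(t+\tau_N)}f(t)\,\dd t\le A(u_*+1/N)\le2Au_*.
\]
By (\ref{eq:product}), $\int\exp(\ell^{1/4}W)\,\dd\mu_S\le\exp(Au_*|S|)$. Hence $W\le Au_*|S|+2s\ell^{-1/4}$ outside a set of measure $e^{-2s}$. If $u_S>u_*$, then $W=0$.

The two parts together give (\ref{eq:rank}). The exceptional sets have total measure at most $C\ell^2e^{-2s}\le e^{-s}$.

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The errors of a random linear code are dominated by a tilted noise law. We show that the weights $\tau_j$ are mismatched to that law.

Put $\rho=N^{(\alpha-1)/2}$. Then $\rho\to0$, $N\rho^2=N^\alpha$, and $N\rho^3$ is a positive power of $N$. Let $\mathsf{E}_i=\ind(\mathsf{Y}_i<0)$ be the true EP when $\one$ is sent. Given $|\mathsf{Y}_i|=t$, its law is $W(1|t)=1/(1+e^{2at})$. The entropy $H(t)$ of this law, in nats, is strictly decreasing in $t$. Define $\bar H=\E H(|\mathsf{Y}|)$ and
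\[
W_\rho(1|t)=\frac1{1+e^{2at/(1+\rho)}},\qquad\zeta(t)=\Bigl(\sum_{e\in\{0,1\}}W(e|t)^{1/(1+\rho)}\Bigr)^{1+\rho},\qquad\Gamma=\ln\E\zeta(|\mathsf{Y}|).
\]
Under the law $\Q$, let the coordinates be independent, with magnitudes of density $f\zeta e^{-\Gamma}$ and errors of conditional law $W_\rho$. With $\mathsf{J}=-\sum_i\ln W_\rho(\mathsf{E}_i\,|\,|\mathsf{Y}_i|)$, direct substitution gives
\begin{equation}\label{eq:tilt}
\frac{\dd\Pr}{\dd\Q}=\exp(N\Gamma-\rho\mathsf{J}).
\end{equation}
We have $\zeta=1+\rho H+O(\rho^2)$ uniformly in $t$. The CDF of the magnitudes under $\Q$ is therefore
\begin{equation}\label{eq:Frho}
F_\rho(t)=F(t)+\rho B(t)+O(\rho^2),\qquad B(t)=\int_0^t(H(v)-\bar H)f(v)\,\dd v,
\end{equation}
and $0<B(t)\le\bar F(t)\ln2$ for $t>0$.

Let $\bar J=\E_\Q\mathsf{J}=N(\bar H+O(\rho))$. The relative entropy of $\Q$ with respect to $\Pr$ is
\begin{equation}\label{eq:KL}
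\rho\bar J-N\Gamma=\Theta(N\rho^2).
\end{equation}
The lower bound follows from (\ref{eq:Frho}) and Pinsker's inequality for one coordinate. The upper bound follows from the $\chi^2$ divergence, since the likelihood ratio of one coordinate is $1+O(\rho e^{Ct})$.

Let $\mathsf{K}$ be the position of the true EP in the CDF-ORBGRAND list.

\begin{lemma}\label{lem:position}
There is a constant $c_1>0$ such that, with $D=c_1N\rho^2$,
\[
\Q[\ln\mathsf{K}<\mathsf{J}+3D]=O(1/N).
\]
\end{lemma}
\begin{IEEEproof}
The function $g(t)=B(t)/(tf(t))$ is continuous and positive on $(0,\infty)$, and it tends to zero at infinity by (\ref{eq:hazard}). Hence there are numbers $g_0$ and $c_0>0$, and compact intervals $\mathcal{I}_+,\mathcal{I}_-\subset(0,\infty)$ of positive length, such that $g\le g_0-c_0$ on $\mathcal{I}_+$ and $g\ge g_0+c_0$ on $\mathcal{I}_-$. Let $n_\pm=\Theta(N)$ be the number of $\tau_j$ in $\mathcal{I}_\pm$.

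By the Dvoretzky--Kiefer--Wolfowitz inequality, with $\Q$-probability $1-O(1/N)$ the empirical CDF of the magnitudes is uniformly within $\sqrt{(\ln N)/N}=o(\rho)$ of $F_\rho$. Condition on such magnitudes, and index the positions by rank. By (\ref{eq:Frho}), the $j$-th smallest magnitude is
\[
t_j=\tau_j\bigl(1-\rho g(\tau_j)+o(\rho)\bigr),
\]
uniformly over $\tau_j\in\mathcal{I}_+\cup\mathcal{I}_-$. Define
\[
\psi_j=\frac{N}{n_+\tau_j}\ind(\tau_j\in\mathcal{I}_+)-(1+c_0\rho)\frac{N}{n_-\tau_j}\ind(\tau_j\in\mathcal{I}_-).
\]
These numbers are bounded, and
\begin{equation}\label{eq:psi}
\sum_j\tau_j\psi_j=-c_0\rho N,\qquad\sum_jt_j\psi_j\ge(c_0-o(1))\rho N.
\end{equation}

The $\mathsf{E}_j$ are independent Bernoulli variables with parameters $\pi_j=W_\rho(1|t_j)$, which are bounded away from $0$ and $1$ where $\psi_j\ne0$. For a small constant $\kappa>0$, let $\mathsf{E}'_j$ be Bernoulli with parameter $\pi_j+\kappa\rho\psi_j$. Couple it to $\mathsf{E}_j$, independently for each $j$, so that the two differ with probability $\kappa\rho|\psi_j|$. Let $e^{-\mathsf{J}'}$ be the probability of the pattern $\underline{\mathsf{E}}'$ under its own product law.

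The derivative of the binary entropy at $\pi_j$ is $2at_j/(1+\rho)$. By (\ref{eq:psi}) and Taylor's formula,
\begin{align*}
\E\sum_j\tau_j(\mathsf{E}'_j-\mathsf{E}_j)&=-\kappa c_0N\rho^2,\\
\E[\mathsf{J}'-\mathsf{J}]&\ge\bigl(2a\kappa c_0-C\kappa^2-o(1)\bigr)N\rho^2\ge5D,
\end{align*}
where we fix first $\kappa$ and then $c_1$ small enough. Both random quantities are sums of independent bounded terms with total variance $O(N\rho)$. By Bernstein's inequality, except with probability $2\exp(-cN\rho^3)=O(1/N)$, the first is negative and the second is at least $4D$.

When the first is negative, the position $\mathsf{K}'$ of $\underline{\mathsf{E}}'$ in the list is smaller than $\mathsf{K}$. Moreover,
\[
\E\bigl[e^{\mathsf{J}'}/\mathsf{K}'\bigr]=\sum_{k=1}^{2^N}\frac1k\le N+1,
\]
so $\ln\mathsf{K}'\ge\mathsf{J}'-D$ except with probability $(N+1)e^{-D}$. Outside these exceptional events, $\ln\mathsf{K}\ge\mathsf{J}+3D$.
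\end{IEEEproof}

Choose a multiple $r$ of $\ln2$ in $[\bar J+D-1,\bar J+D]$. Draw a parity-check matrix with $r/\ln2<N$ rows uniformly at random. Put $L_0=\rho r-N\Gamma$, which is $\Theta(N\rho^2)$ by (\ref{eq:KL}). For a fixed output, the events that the other EPs have the same syndrome as the true EP are pairwise independent, and each has probability $e^{-r}$.

Given the magnitudes, the product laws built from $W$ and $W_\rho$ order the EPs in the same way. Hence at most $e^{\mathsf{J}}$ EPs are as likely as the true one. The average of $\eml$ over the matrix is thus at most
\[
\E\min\{1,e^{\mathsf{J}-r}\}\le\E e^{\rho(\mathsf{J}-r)}=e^{-L_0}.
\]

For CDF-ORBGRAND, consider the event
\[
\mathcal{A}=\{\bar J-D\le\mathsf{J}\le\bar J,\ \ \ln\mathsf{K}\ge\mathsf{J}+3D\}.
\]
Under $\Q$, the summands of $\mathsf{J}$ have variance bounded away from zero and bounded third moments. The Berry--Esseen theorem and Lemma \ref{lem:position} give
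\[
\Q[\mathcal{A}]\ge c\min\{1,D/\sqrt N\}-C/\sqrt N\ge N^{-1/2}.
\]
By (\ref{eq:tilt}), $\Pr[\mathcal{A}]\ge N^{-1/2}\exp(-L_0+\rho D-1)$.

On $\mathcal{A}$ we have $\mathsf{K}\ge e^{r+D}$. By Chebyshev's inequality, each output in $\mathcal{A}$ is decoded correctly for at most a fraction $e^r/(\mathsf{K}-1)=o(1)$ of the matrices. Markov's inequality shows that $\ecdf\ge\Pr[\mathcal{A}]/2$ for a fraction $1-o(1)$ of the matrices, and that $\eml\le2e^{-L_0}$ for at least half of them. Fix a code with both properties. It satisfies
\begin{equation}\label{eq:found}
L\ge cN\rho^2,\qquad\ln(\ecdf/\eml)\ge\rho D-O(\ln N)\ge cN\rho^3.
\end{equation}

It remains to bound $L$ from above. At amplitude $b$ near $a$, let $\mathsf{J}_b$ be minus the logarithm of the conditional probability of the true EP given the magnitudes. Its mean is $N$ times the difference between $\ln2$ and the capacity, and its variance is $O(N)$. Given the magnitudes, ML decoding corrects at most $e^r$ EPs, one in each coset. Therefore
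\[
1-p(b)\le\Pr[\mathsf{J}_b\le r+2]+e^{-2}.
\]
The capacity has a positive derivative in $b$, and $r=N(\bar H+O(\rho))$. For $b=a-C\rho$ with $C$ large, the mean of $\mathsf{J}_b$ exceeds $r+N\rho$, so Chebyshev's inequality gives $p(b)\ge1/2$. Lemma \ref{lem:curve} now yields $z(a)\le C\rho\sqrt N$, and thus $L\le CN\rho^2$.

Together with (\ref{eq:found}), this proves $L=\Theta(N^\alpha)$ and (\ref{eq:converse}). The last assertion of the theorem follows from (\ref{eq:converse}) and (\ref{eq:logslope}) with $t=a\lambda$, because $a\sqrt{1-\lambda}\ge a-a\lambda$.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

By output symmetry, the reliabilities are independent of the codeword. Conditioned on them, the channel consists of independent binary symmetric channels with crossover probabilities $1/(1+e^{|\mathsf{T}_i|})$, and both decoders are functions of the hard decisions. Define a surrogate channel by replacing $|\mathsf{T}_i|$ with $\gamma_i=\Psi^{-1}(\mathsf{R}_i/(N+1))$. By (\ref{eq:rule}), CDF-ORBGRAND is an ML decoder for the surrogate.

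For $t,t'\ge0$, the $\chi^2$ divergence of the Bernoulli law with parameter $1/(1+e^t)$ from that with parameter $1/(1+e^{t'})$ is at most
\[
4e^{t'}(e^{-t}-e^{-t'})^2\le16\,e^{|t-t'|}(e^{-t/2}-e^{-t'/2})^2.
\]
Hence the likelihood ratio between the true and surrogate EP laws has second moment at most $e^{\mathsf{B}}$ in either direction, where
\begin{equation}\label{eq:B}
\mathsf{B}=16\exp\Bigl(\max_i\bigl||\mathsf{T}_i|-\gamma_i\bigr|\Bigr)\sum_i\bigl(e^{-|\mathsf{T}_i|/2}-e^{-\gamma_i/2}\bigr)^2.
\end{equation}
Write $\mathsf{p}$ and $\tilde{\mathsf{p}}$ for the conditional error probabilities on the true and surrogate channels. Two applications of the Cauchy--Schwarz inequality give
\[
\mathsf{p}_{\mathrm{CDF}}\le e^{\mathsf{B}/2}\,\tilde{\mathsf{p}}_{\mathrm{CDF}}^{1/2}\le e^{\mathsf{B}/2}\,\tilde{\mathsf{p}}_{\mathrm{ML}}^{1/2}\le e^{3\mathsf{B}/4}\,\mathsf{p}_{\mathrm{ML}}^{1/4}.
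\]
By Jensen's inequality, $\ecdf\le\Pr[\mathsf{B}>v]+e^v\eml^{1/4}$ for every $v>0$. The law of $\mathsf{B}$ does not depend on the code, so it suffices to show that these laws are tight as $N$ varies.

Let $g(x)=\Psi^{-1}(1-e^{-x})$. By R\'enyi's representation of exponential order statistics, the $k$-th largest reliability and its weight can be written as $g(\mathsf{V}_k)$ and $g(x_k)$, where
\[
\mathsf{V}_k=\sum_{j=k}^N\frac{\mathsf{O}_j}{j},\qquad x_k=\ln\frac{N+1}{k},
\]
and the $\mathsf{O}_j$ are independent standard exponential variables. We have $|\E\mathsf{V}_k-x_k|\le1/k$ and $\E(\mathsf{V}_k-x_k)^4\le C/k^2$. By Kolmogorov's maximal inequality, $\max_k|\mathsf{V}_k-x_k|$ is tight. Since $g$ is Lipschitz, the exponential factor in (\ref{eq:B}) is tight.

For the sum in (\ref{eq:B}), put $\psi=e^{-g/2}$. As $g$ is nondecreasing and Lipschitz, $\int_0^\infty\psi'^2\le C\int_0^\infty g'e^{-g}\le C$. The Cauchy--Schwarz inequality gives
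\begin{equation}\label{eq:CS}
(\psi(\mathsf{V}_k)-\psi(x_k))^2\le\int_0^\infty\psi'(x)^2\,|\mathsf{V}_k-x_k|\,\ind(|\mathsf{V}_k-x_k|\ge|x-x_k|)\,\dd x.
\end{equation}
Fix $x$ and put $k_0=(N+1)e^{-x}$. By the fourth moment bound, the factor multiplying $\psi'(x)^2$ has mean at most
\[
C\min\bigl\{k^{-1/2},\ k^{-2}|\ln(k/k_0)|^{-3}\bigr\}.
\]
For $k\notin[k_0/2,2k_0]$ this is at most $Ck^{-2}$. For $k\in[k_0/2,2k_0]$ it is at most $C\min\{k_0^{-1/2},k_0|k-k_0|^{-3}\}$. Splitting at $|k-k_0|=\sqrt{k_0}$ shows that the sum over $k$ is bounded uniformly in $x$ and $N$. By (\ref{eq:CS}), the sum in (\ref{eq:B}) has bounded mean. Hence $\mathsf{B}$ is tight, which proves the theorem.

\section{Supporting Lemmas}\label{app:support}

We use the notation of Section \ref{subsec:proof}. By (\ref{eq:nu}), the density of $\mu_S$ is proportional to
\begin{equation}\label{eq:density}
\exp\Bigl(-\tfrac12\|\y\|^2+2a\sum_{i\notin S}y_i\Bigr)\Big/\sum_{\x\in\mathcal{C}}e^{a\langle\x,\y\rangle}.
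\end{equation}
Changing the signs of the coordinates in $S$ permutes the terms of the denominator, because the code is linear. Hence $\mu_S$ is invariant under this change.

The denominator is also log-convex. By the Bakry--\'Emery criterion \cite{bakry1985}, $\mu_S$ satisfies the logarithmic Sobolev inequality with the standard Gaussian constant. A theorem of Bobkov and G\"otze \cite{bobkov1999} then gives
\begin{equation}\label{eq:BG}
\int e^{\psi}\,\dd\mu_S\le\int e^{\|\nabla\psi\|^2}\dd\mu_S
\end{equation}
for every bounded Lipschitz function $\psi$ with $\int\psi\,\dd\mu_S=0$.

\begin{lemma}\label{lem:site}
Let $i\in S\in\Sup$. Under $\mu_S$, the conditional density $\kappa$ of $y_i$ given any set of other coordinates, and its Fourier transform $\hat\kappa$, satisfy
\[
\kappa(y)\le Cf(|y|),\qquad|\hat\kappa(\xi)|\le Ce^{-c|\xi|}.
\]
Consequently, for every measurable $v\ge0$,
\begin{equation}\label{eq:product}
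\int\exp\Bigl(\sum_{i\in S}v(|y_i|)\Bigr)\dd\mu_S\le\exp\Bigl(C|S|\int_0^\infty(e^{v(t)}-1)f(t)\,\dd t\Bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both bounds on $\kappa$ are preserved by mixtures, so we may condition on all other coordinates. By (\ref{eq:density}), $\kappa$ is then proportional to $\phi/D$, where $D(y)=\vartheta e^{ay}+(1-\vartheta)e^{-ay}$ for some $\vartheta\in[0,1]$. Jensen's inequality gives $\int\phi/D\ge e^{-a^2/2}$. Since $D(y)\ge e^{-a|y|}$, the first bound follows.

In the strip $|\mathrm{Im}\,y|\le\pi/(3a)$, we have $\mathrm{Re}\,D(y)\ge D(\mathrm{Re}\,y)/2$ and $|\phi(y)|\le C\phi(\mathrm{Re}\,y)$. Shifting the Fourier integral to the appropriate edge of the strip gives the second bound. Inequality (\ref{eq:product}) follows from the first bound by integrating one coordinate at a time.
\end{IEEEproof}

\begin{lemma}\label{lem:odd}
Let $S\in\Sup$ and $1/N\le w\le1$. Let $g$ be an odd measurable function with $|g|\le1$ that vanishes for $|y|<G(w)$. Then, for all $s\ge1$,
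\[
\mu_S\Bigl\{\sum_{i\in S}g(y_i)>A\bigl(\sqrt{w|S|s}+s\bigr)\Bigr\}\le e^{-s}.
\]
\end{lemma}
\begin{IEEEproof}
We split $g$ into a smooth part, to which (\ref{eq:BG}) applies, and a rapidly oscillating part, whose conditional means are negligible by Lemma \ref{lem:site}. Consider the even kernel
\[
k(y)=e^{-\ell^2y^2/2}\,\frac{\sin(\ell^2y)}{\pi y},\qquad\hat k(\xi)=\Pr\bigl[|\xi+\ell\mathsf{Z}|\le\ell^2\bigr].
\]
It satisfies $|k|+|k'|\le C\ell^4e^{-\ell^2y^2/2}$. Put $g_1=g*k$ and $g_2=g-g_1$, and let $\chi(y)=\ind(|y|\ge G(w)-1)$. For large $N$,
\begin{equation}\label{eq:envelope}
|g_1|+|g_1'|+|g_2|\le C\ell^3\chi+N^{-2}.
\end{equation}
Since $G(w)\le C\sqrt\ell$, (\ref{eq:hazard}) gives $\int_0^\infty\chi f\le w':=we^{C\sqrt\ell}$. Let $0\le\theta\le c\ell^{-3}$, with $c$ small.

The function $g_1$ is odd, so $\psi=2\theta\sum_{i\in S}g_1(y_i)$ has mean zero under $\mu_S$. By (\ref{eq:envelope}), $\|\nabla\psi\|^2\le C\theta^2\ell^6\sum_{i\in S}\chi(y_i)+N^{-2}$. Inequalities (\ref{eq:BG}) and (\ref{eq:product}) give
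\begin{equation}\label{eq:mgf}
\int\exp\Bigl(2\theta\sum_{i\in S}g_j(y_i)\Bigr)\dd\mu_S\le2\exp\bigl(C\theta^2\ell^6w'|S|\bigr)
\end{equation}
for $j=1$.

For $j=2$, let $\kappa$ be a conditional density as in Lemma \ref{lem:site}. We have $0\le1-\hat k\le1$ everywhere, and $1-\hat k(\xi)\le2e^{-\ell^2/8}$ for $|\xi|\le\ell^2/2$. Fourier inversion gives $\|\kappa-k*\kappa\|_\infty\le Ce^{-c\ell^2}$. The integrals of $\kappa$ and $|k*\kappa|$ over $|y|\ge2\ell$ are also at most $Ce^{-c\ell^2}$, by the Gaussian tails of $\kappa$ and $k$. Therefore
\[
\Bigl|\int g_2\,\kappa\Bigr|=\Bigl|\int g\,(\kappa-k*\kappa)\Bigr|\le N^{-2}.
\]
Using (\ref{eq:envelope}) and $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\int e^{2\theta g_2}\kappa\le1+N^{-2}+C\theta^2\ell^6w'.
\]
Integrating one coordinate at a time proves (\ref{eq:mgf}) for $j=2$.

By the Cauchy--Schwarz inequality, the right side of (\ref{eq:mgf}) also bounds $\int\exp(\theta\sum_{i\in S}g(y_i))\,\dd\mu_S$. Apply Chernoff's bound with $\theta=c\ell^{-3}\min\{1,\sqrt{s/(w'|S|)}\}$. It shows that the sum exceeds $C\ell^3(\sqrt{w'|S|s}+s)$ with probability at most $e^{-s}$, which proves the lemma.
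\end{IEEEproof}

\end{document}
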